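\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}
\newcommand{\sect}[1]{\bigskip\noindent{\large\bf #1}\medskip}
\newcommand{\subs}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Root-$n$ inference for high-dimensional non-sparse models with an approximately known covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a fixed number of coefficients in a linear model. The other $p$ coefficients are restricted only by a bound $r_n=O(1)$ on the size of their total contribution. The covariance matrix of the predictors is known through a pilot matrix, independent of the sample, with relative operator-norm error $d_n\to0$. Lin, Zhu and Gai (2011) required a cross-covariance error $n^{-\varsigma}$ with $\varsigma>1/4$, and omitted coefficients that vanish in $\ell_1$ norm. We show that when $p/n\to\delta\in(0,\infty)$, a pilot error $n^{-\varsigma}$ with any $\varsigma>0$ permits root-$n$ normal inference, and the omitted coefficients need not vanish. For sub-Gaussian predictors under linearity, constant-variance and concentration conditions, a spectral instrument of order $k$ gives an asymptotically normal estimator whenever $\sqrt n\,r_nd_n^k\to0$. Its variance $v_k$ is explicit and obeys $v_{k+1}=\sigma^2+\delta v_k$, where $\sigma^2$ is the error variance. If also $\sqrt n\,r_nd_n^{k-1}\to\infty$, this variance is asymptotically minimax in the Gaussian model that allows every covariance matrix within $d_n$ of the pilot. For constant $r_n$ the optimal variance is thus a step function of $\varsigma$, with jumps at $1/2,1/4,1/6,\dots$. For arbitrary $p\ge n$ and polynomially small $d_n$ we also find the minimax rate in the Gaussian model. When $p/n\to\infty$, the root-$n$ rate is attainable there if and only if $r_nd_n=O(n^{-1/2})$.

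\medskip
{\it Keywords.} Bias correction, high-dimensional regression, instrumental variable, minimax variance, pilot covariance matrix.

\medskip
{\it AMS subject classification}: 62C20, 62F12, 62J05.

\medskip
{\it Running head.} Approximately known covariance.
\end{abstract}

\newpage

\sect{1. Introduction}

Our subject is the linear model $Y=\theta^\tau Z+\gamma^\tau U+\varepsilon$. The vector $Z$ holds the $q$ predictors kept in a working model, and $U$ holds the $p$ predictors left out. The number $q$ is fixed, while $p$ may exceed the sample size $n$. If $\gamma$ is not sparse, its many small entries can add up to a large bias in the working model.

Lin, Zhu and Gai (2011) proposed to remove this bias by instrumental variables built from the omitted predictors and an estimated covariance matrix. Their main theorem gives a root-$n$ normal limit for the estimator of $\theta$. It assumes that $\|\gamma\|_{\ell_1}\to0$ and that a cross-covariance matrix is estimated at a rate $n^{-\varsigma}$ with $\varsigma>1/4$. This leads to the following question.

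\begin{itemize}
\item Suppose that $\gamma$ is arbitrary, so that $\gamma^\tau U$ may explain a fixed share of the variance of $Y$. How accurate must the covariance information be for root-$n$ inference on $\theta$? What is the smallest asymptotic variance that a given accuracy allows?
\end{itemize}

Much has been learned since 2011. Debiased estimators are root-$n$ normal when the number of nonzero coefficients is $o(\sqrt n/\log p)$ (Zhang and Zhang 2014; van de Geer {\it et al.} 2014). Cai and Guo (2017) showed that this order is in general needed when the covariance is unknown. Zhu and Bradic (2018) and Bradic, Fan and Zhu (2022) allow a dense $\gamma$ if the regression of $Z$ on $U$ is sparse to the same order. Celentano and Montanari (2021) correct for an inaccurate estimate of that regression.

Without any sparsity, two extreme cases are well understood. If the covariance is known, root-$n$ estimation is possible (Bradic, Fan and Zhu 2022; Bellec and Zhang 2023; Chen, Liu and Mukherjee 2024). Plugging in an approximate covariance adds a bias of the order of its error, and so calls for $\varsigma>1/2$. Kong and Valiant (2018) record the same additive error for the noise variance. At the other extreme, only a fixed bound $\kappa>1$ on the condition number is known. Polynomial approximation then gives consistency (Kong and Valiant 2018; Chen, Liu and Mukherjee 2024). The sharpest result, and the one closest to ours, is due to Lu (2026). For $p/n\to\delta>1$, Lu proves that the minimax mean squared error has order $n^{-\alpha}$ with an explicit $\alpha=\alpha(\kappa,\delta)<1$, and constructs an asymptotically normal estimator. Thus the root-$n$ rate is lost for every fixed $\kappa>1$.

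We treat the range between these extremes, which is where a consistent covariance estimator places us. Let $d_n\to0$ be the relative operator-norm error of a pilot for the whole covariance matrix, independent of the sample. Let $r_n=O(1)$ bound the standardized Euclidean norm of $\gamma$.

First let $p/n\to\delta\in(0,\infty)$. Under the design conditions of Subsection~3.1, we construct an estimator of order $k$ that is root-$n$ normal whenever $\sqrt n\,r_nd_n^k\to0$ (Theorem~3.3). Hence any $\varsigma>0$ suffices, and $\gamma$ need not vanish. In the Gaussian model its variance is minimax, including the constant, if in addition $\sqrt n\,r_nd_n^{k-1}\to\infty$ (Theorem~3.4). For constant $r_n$, the exponent $1/4$ is one of infinitely many points $1/(2k)$ at which the optimal variance jumps. To our knowledge these efficiency bounds are new for every $k\ge2$.

Next let $p\ge n$ be arbitrary and $d_n$ polynomially small. We find the minimax rate in the Gaussian model, and attain it under moment conditions alone (Theorems~4.1 and~4.2). Corollary~4.3 gives necessary and sufficient conditions for the root-$n$ rate in that model.

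Several ingredients come from earlier work. Repeated corrections that raise a pilot error to a higher power underlie the higher-order influence functions of Robins {\it et al.} (2008). The estimator of Section~4 is a simple instance of that idea. Weighting the eigenvalues of the Gram matrix under linear constraints is the idea of EigenPrism (Janson, Barber and Cand\`es 2017), whose constraints correspond to our $k=2$. For $k=1$ our estimator is a form of debiased ridge regression (Bellec and Zhang 2023), and its excess variance is the ridge risk studied by Dicker (2016). Like Lu (2026), we analyse spectral filters through contour integrals of resolvents.

Section~2 reviews the bias problem. Section~3 constructs the instrument and states its normality and optimality. Section~4 deals with large $p$ and general predictors, and Section~5 tabulates the optimal variance. All proofs are in the Appendix.

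\sect{2. A brief review of bias correction}

We observe $n$ independent copies of $(Y,X)$, where $X=(Z^\tau,U^\tau)^\tau$ has mean zero and covariance matrix $\Sigma$, and
\begin{equation}
Y=\theta^\tau Z+\eta,\qquad \eta=\gamma^\tau U+\varepsilon. \tag{2.1}
\end{equation}
The distribution and the parameters may depend on $n$. We write $\bY,\bZ,\bU$ for the data arrays with $n$ rows. In matrix formulas, $\eta$ and $\varepsilon$ denote the corresponding $n$-vectors. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive constants free of $n$.

We take the split of $X$ into $Z$ and $U$ as given. Suppose instead that it comes from a selector that returns a non-random set with probability tending to one. Then our limit theorems still apply, because the two versions of each estimator agree on that event.

Least squares on $Z$ alone is biased when $\Cov(Z,U)\gamma\ne0$. Lin, Zhu and Gai (2011) add to the working model a nonparametric function of an index $\alpha^\tau U$ and of $AZ^\star$. Here $Z^\star$ consists of $Z$ and a few components of $U$, and the rows of $A$ span the row space of $\Cov(U,Z^\star)$. Their Theorem~3.3 assumes, among other things,
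\begin{equation}
\log p\asymp n^{c_1},\qquad \|\gamma\|_{\ell_1}\asymp n^{(c_1-1)/2},\qquad 0<c_1<1, \tag{2.2}
\end{equation}
and an estimator of $\Cov(U,Z^\star)$ with error $O_p(n^{-\varsigma})$, $\varsigma>1/4$.

Their rank condition also restricts the correlation. Under their normalization $\Cov(Z^\star)=I$, the row space above contains $(\Cov(U^{(j)},Z),0)$ for every component $U^{(j)}$ of $U$. So $\Cov(U^{(j)},Z)Z$ is a function of $AZ^\star$. Read literally, their condition (3.2) then requires $\Cov(U,Z)=0$. We allow $Z$ and $U$ to be correlated. In return we ask for a pilot of the whole matrix $\Sigma$.

If $\Pi$ is the population coefficient of the regression of $Z$ on $U$, then $Z-\Pi^\tau U$ is uncorrelated with $U$ and is an exact instrument. When $\Pi$ is computed from a pilot with error $d_n$, a bias of order $d_n\|\gamma\|$ remains. Our task is to reduce it to $d_n^k\|\gamma\|$ at the least cost in variance.

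\sect{3. Re-modeling and inference}

We state the conditions in Subsection~3.1 and build the instrument in Subsection~3.2. Subsections~3.3 and~3.4 give the estimator and its algorithm. The main theorems are in Subsections~3.5 and~3.6.

\subs{3.1 Conditions.} The pilot is a non-random positive definite matrix $\Sigma_0$, partitioned like $\Sigma$, such that
\begin{equation}
\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|\le d_n. \tag{3.1}
\end{equation}
A random pilot that is independent of the sample is handled by conditioning. Put $\Pi_0=\Sigma_{0,UU}^{-1}\Sigma_{0,UZ}$ and $S_0=\Sigma_{0,ZZ}-\Sigma_{0,ZU}\Pi_0$. We replace $U$ by $\Sigma_{0,UU}^{-1/2}U$ and $Z$ by $S_0^{-1/2}Z$, and so assume from now on that
$$\Sigma_{0,UU}=I_p,\qquad S_0=I_q.$$
A statement about $\hat\theta-\theta$ in these units is one about $S_0^{1/2}(\hat\theta-\theta)$ in the original units. Also $\|\gamma\|^2=(1+O(d_n))\Var(\gamma^\tau U)$. Define
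$$V=Z-\Pi_0^\tau U,\qquad \tilde X=(V^\tau,U^\tau)^\tau,\qquad \tilde\Sigma=\Cov(\tilde X),\qquad \bV=\bZ-\bU\Pi_0.$$
Then (3.1) is equivalent to $\|\tilde\Sigma-I\|\le d_n$.

\begin{itemize}
\item[(C1)] $\|\tilde\Sigma-I\|\le d_n\to0$, $\|\gamma\|\le r_n\le C$ and $\|\Pi_0\|\le C$.
\item[(C2)] $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)=\sigma^2$ for a fixed $\sigma>0$, and $E\varepsilon^6\le C$. Moreover $E(a^\tau\tilde X)^6\le C$ for all unit vectors $a$.
\item[(C3)] The error is independent of $X$. The mean $E(Z|U)$ is linear in $U$, the matrix $\Cov(Z|U)$ is non-random, and $E\{\|Z-E(Z|U)\|^4|U\}\le C$. For all unit vectors $a$ and all matrices $A$,
$$E\exp\{(a^\tau U)^2/C\}\le2,\qquad \Var(U^\tau AU)\le Cp\|A\|^2.$$
\item[(C4)] $\delta_n:=p/n\to\delta\in(0,\infty)$.
\end{itemize}

No sparsity is imposed on $\gamma$, $\Sigma$ or $\Sigma^{-1}$, and $\theta$ is unrestricted. The bound on $\Pi_0$ says that $Z$ is not nearly collinear with $U$. Given (C1), conditions (C2) and (C3) hold for Gaussian predictors with an independent Gaussian error. The last display also holds when $U$ is a linear image of $p$ independent, standardized, uniformly sub-Gaussian variables. Section~4 uses neither (C3) nor (C4).

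\subs{3.2 Re-modeling.} Let $G=\bU\bU^\tau/n$. We multiply the working model by a matrix $f(G)$, which gives
$$f(G)\bY=f(G)\bZ\theta+f(G)\eta,$$
and use $\bV$ as the instrument. For a fixed integer $k\ge1$ we require
\begin{equation}
n^{-1}\tr f(G)=1,\qquad \tr\{G^lf(G)\}=0,\quad l=1,\dots,k-1. \tag{3.2}
\end{equation}
For $\lambda\ge0$ define
\begin{equation}
H_\lambda=\Big(n^{-1}\tr\{G^{i+j}(I+\lambda G)^{-1}\}\Big)_{i,j=0}^{k-1},\qquad
f_\lambda(x)=\frac{(1,x,\dots,x^{k-1})H_\lambda^{-1}e_1}{1+\lambda x}, \tag{3.3}
\end{equation}
where $e_1$ is the first coordinate vector. Then $f_\lambda$ satisfies (3.2). Each of the last $k-1$ constraints is a single scalar equation. Yet each removes one power of $d_n$ from the bias, in every fixed direction.

\medskip
{\bf Lemma 3.1} {\it Assume (C1)--(C4). Let $\hat\lambda\ge0$ be any random sequence that converges in probability to a finite constant. For non-random unit vectors $a,b\in\mathbb R^p$,
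$$n^{-1}a^\tau\bU^\tau f_{\hat\lambda}(G)\bU b=O_p(d_n^{k-1}+n^{-1/2}).$$}

To describe the variance, let $\rho\ge0$. Define $v_1(\rho)$ as the unique positive solution of the first equation below, and the other $v_k(\rho)$ by the second:
\begin{equation}
v_1=\sigma^2+\frac{\rho^2\delta v_1}{\rho^2+\delta v_1},\qquad v_{k+1}=\sigma^2+\delta v_k. \tag{3.4}
\end{equation}
Let $\mu$ be the Mar\v cenko--Pastur limit of the spectral distribution of $G$. Its mean and its variance both equal $\delta$.

\medskip
{\bf Lemma 3.2} {\it Let $\omega(x)=\sigma^2+\rho^2x/\delta$. Then
$$v_k(\rho)=\min_g\int g^2\omega\,d\mu=\Big(\min_P\int\frac{P^2}{\omega}\,d\mu\Big)^{-1}.$$
The first minimum is over $g\in L^2(\mu)$ with $\int g\,d\mu=1$ and $\int x^lg\,d\mu=0$ for $1\le l<k$. The second is over polynomials of degree less than $k$ with $P(0)=1$. Moreover $v_k(\rho)$ is continuous and nondecreasing in $\rho$, and strictly increasing in $k$.}

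\medskip
The first minimum will be the variance of our estimator. The second will give the lower bound.

\subs{3.3 Estimation.} The best value of $\lambda$ is $\|\gamma\|^2/(\delta\sigma^2)$. We estimate it by the moment method of Dicker (2014). Let $\tilde\theta=(\bV^\tau\bZ)^{-1}\bV^\tau\bY$ and $\tilde\eta=\bY-\bZ\tilde\theta$, and put
\begin{equation}
\hat\rho^2=\max\{0,\ \tilde\eta^\tau(G-\delta_nI)\tilde\eta/n\},\qquad
\hat\sigma^2=\|\tilde\eta\|^2/n-\hat\rho^2,\qquad
\hat\lambda=\frac{\hat\rho^2}{\delta_n\hat\sigma^2}. \tag{3.5}
\end{equation}
We set $\hat\lambda=0$ if $\hat\sigma^2\le0$. With $\bW=f_{\hat\lambda}(G)\bV$, the estimator and its variance estimator are
\begin{equation}
\hat\theta=(\bW^\tau\bZ)^{-1}\bW^\tau\bY,\qquad
\hat v=n^{-1}\|f_{\hat\lambda}(G)(\bY-\bZ\hat\theta)\|^2. \tag{3.6}
\end{equation}
All the inverses exist with probability tending to one. Otherwise the estimators are defined arbitrarily.

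\subs{3.4 Algorithm.} The computation has three steps.

{\bf Step 1}. Standardize the predictors by the pilot, and form $\bV$ and $G$.

{\bf Step 2}. Choose the smallest $k$ with $\sqrt n\,r_nd_n^k\to0$. For constant $r_n$ and $d_n=n^{-\varsigma}$ this is $k=\lfloor1/(2\varsigma)\rfloor+1$. Compute $\hat\lambda$ from (3.5) and $f_{\hat\lambda}$ from (3.3).

{\bf Step 3}. Compute $\hat\theta$ and $\hat v$ from (3.6).

After Step 1, the main cost is one eigendecomposition of $G$. The bounds $r_n$ and $d_n$ enter only through $k$, and $\sigma$ need not be known.

\subs{3.5 Asymptotic normality.} Our first main result is the following.

\medskip
{\bf Theorem 3.3} {\it Assume (C1)--(C4), and let $k\ge1$ be a fixed integer with $\sqrt n\,r_nd_n^k\to0$. Then
$$\sqrt{n/\hat v}\,(\hat\theta-\theta)\toD N(0,I_q).$$
If moreover $\|\gamma\|\to\rho$, then $\hat v\to v_k(\rho)$ in probability and
$$\sqrt n(\hat\theta-\theta)\toD N(0,v_k(\rho)I_q).$$}

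{\bf Remark 3.1.} {\it A suitable $k$ exists whenever $d_n=O(n^{-\varsigma})$ for some $\varsigma>0$. Consider the tapering estimator of Cai, Zhang and Zhou (2010), which Lin, Zhu and Gai (2011) give as their example. Let $X$ be sub-Gaussian, let the eigenvalues of $\Sigma$ be bounded away from zero and infinity, and let $\max_j\sum_{i:|i-j|>l}|\Sigma_{ij}|\le Cl^{-\alpha}$ for all $l$. From $n'$ rows this estimator has operator-norm error $O_p\{(n')^{-\alpha/(2\alpha+1)}+(\log p/n')^{1/2}\}$. Under (C4), setting aside $n'=\lceil n/\log n\rceil$ rows gives every $\varsigma<\alpha/(2\alpha+1)$ and does not change the limiting variance. The requirement $\varsigma>1/4$ means $\alpha>1/2$, whereas Theorem~3.3 allows every $\alpha>0$.}

\subs{3.6 Optimality.} Fix $\sigma$, a pilot with $\|\Pi_0\|\le C$, and positive sequences $r_n\le C$ and $d_n\to0$. The Gaussian model $\cG_n$ consists of all distributions (2.1) with
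$$\theta\in\mathbb R^q,\qquad \|\gamma\|\le r_n,\qquad \tilde X\sim N(0,\tilde\Sigma),\qquad \|\tilde\Sigma-I\|\le d_n,$$
and with $\varepsilon\sim N(0,\sigma^2)$ independent of $X$. A loss $\ell\ge0$ on $\mathbb R^q$ is bowl-shaped if its sublevel sets are convex and symmetric about zero.

\medskip
{\bf Theorem 3.4} {\it Let $p/n\to\delta\in(0,\infty)$ and $r_n\to r\in[0,\infty)$. Let $\ell$ be bounded and bowl-shaped, and let $\xi\sim N(0,I_q)$. If $k\ge1$ and $\sqrt n\,r_nd_n^{k-1}\to\infty$, then
$$\liminf_{n\to\infty}\ \inf_{\bar\theta}\ \sup_{\cG_n}E\,\ell\{\sqrt n(\bar\theta-\theta)\}\ \ge\ E\,\ell\{v_k(r)^{1/2}\xi\},$$
where the infimum is over all estimators. If also $\sqrt n\,r_nd_n^k\to0$, then the maximal risk of the estimator (3.6) converges to the right-hand side.}

\medskip
{\bf Remark 3.2.} {\it Let $r_n=r>0$ and $d_n=n^{-\varsigma}$. The optimal variance is $v_1(r)$ for $\varsigma>1/2$. For $k\ge2$ it is
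$$v_k(r)=\sigma^2(1+\delta+\dots+\delta^{k-2})+\delta^{k-1}v_1(r)\qquad\mbox{when}\quad \frac1{2k}<\varsigma<\frac1{2(k-1)}.$$
So improving the pilot within one of these intervals gains nothing to first order. At $\varsigma=1/(2k)$ our theorems place the minimax risk between the values given by $v_k$ and $v_{k+1}$, but do not determine it. If $\delta<1$, then $v_k$ increases to the least squares variance $\sigma^2/(1-\delta)$. If $\delta\ge1$, then $v_k\to\infty$.}

\medskip
{\bf Remark 3.3.} {\it Our lower bounds concern the case where (3.1) and $\|\gamma\|\le r_n$ are all that is known. Further structure in $\Sigma$ or $\gamma$ may permit a smaller risk.}

\sect{4. The case of large $p$ and general predictors}

We now drop (C3) and (C4). The constant in the variance is no longer our aim, so sample splitting can be used. Divide the sample into $k$ blocks $J_1,\dots,J_k$ of size $n_0=\lfloor n/k\rfloor$, discarding the remainder. For a response vector $y$, put $b_0=0$ and
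\begin{equation}
b_j=b_{j-1}+\frac1{n_0}\sum_{i\in J_j}\tilde X_i(y_i-\tilde X_i^\tau b_{j-1}),\qquad j=1,\dots,k. \tag{4.1}
\end{equation}
Let $L(y)$ be the vector of the first $q$ coordinates of $b_k$. The map $L$ is linear, and we apply it to $\bZ$ column by column. Define
$$\check\theta=L(\bZ)^{-1}L(\bY).$$
Let $\hat\Gamma$ be the sample covariance matrix of $V_i(y_i-\tilde X_i^\tau b_{k-1})$, $i\in J_k$, when (4.1) is run with $y=\bY-\bZ\check\theta$. Write $\bar\delta_n=\max(1,p/n)$.

\medskip
{\bf Theorem 4.1} {\it Assume (C1) and (C2), and fix $k\ge1$ with $\bar\delta_n^{\,k-1}=o(n)$. Then
$$\check\theta-\theta=O_p\big(r_nd_n^k+n^{-1/2}\bar\delta_n^{\,(k-1)/2}\big).$$
If $\sqrt n\,r_nd_n^k\to0$, and either $k=1$ or $p=O(n)$, then
$$\sqrt{n_0}\,\hat\Gamma^{-1/2}(\check\theta-\theta)\toD N(0,I_q).$$}

The theorem holds along every sequence of distributions that satisfies its conditions. Its bound is therefore uniform over $\cG_n$. The next result shows that it cannot be improved.

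\medskip
{\bf Theorem 4.2} {\it Let $p\ge n$ and $\delta_n=p/n$.

(a) For each fixed $j\ge1$ there is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\bar\theta}\ \sup_{\cG_n}P\Big(\|\bar\theta-\theta\|\ge c\max\big\{n^{-1/2},\ \min(r_nd_n^j,\ n^{-1/2}\delta_n^{j/2})\big\}\Big)\ge\frac13.$$

(b) If $d_n=O(n^{-\varsigma})$ for some $\varsigma>0$, then the minimax rate in probability over $\cG_n$ is
$$\min_{k\ge1}\ \max\big\{r_nd_n^k,\ n^{-1/2}\delta_n^{(k-1)/2}\big\}.$$}

{\bf Corollary 4.3} {\it Let $p\ge n$. Consider the existence of an estimator that is root-$n$ consistent uniformly over $\cG_n$.

(a) If $p/n\to\infty$, one exists if and only if $r_nd_n=O(n^{-1/2})$.

(b) If $p/n\to\delta\in[1,\infty)$, one exists if and only if $r_nd_n^k=O(n^{-1/2})$ for some $k\ge1$. For constant $r_n$, this means $d_n=O(n^{-\varsigma})$ for some $\varsigma>0$.}

\medskip
{\bf Remark 4.1.} {\it In the regime (2.2), with predictors of bounded variance, we may take $r_n\asymp n^{(c_1-1)/2}$. Theorem~4.1 with $k=1$ then gives normality for $\varsigma>c_1/2$, with no linearity condition. This is weaker than $\varsigma>1/4$ when $c_1<1/2$, and stronger when $c_1>1/2$. It holds on the whole Euclidean ball of radius $r_n$, and on that ball the root-$n$ rate is impossible for $0<\varsigma<c_1/2$.}

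\sect{5. Numerical illustration}

Table~1 evaluates the limiting formula (3.4). It is not a simulation, and we make no claim about finite samples. When $\delta<1$, an inaccurate pilot costs a bounded amount. When $\delta>1$, each further step multiplies the variance by more than $\delta$.

\begin{center}
{\bf Table 1.} Optimal variance for $\sigma=r=1$ and $d_n=n^{-\varsigma}$

\medskip
\begin{tabular}{c|cccc|c}
\hline\hline
$\delta$&$\varsigma>\frac12$&$\frac14<\varsigma<\frac12$&$\frac16<\varsigma<\frac14$&$\frac18<\varsigma<\frac16$&$\varsigma\downarrow0$\\[2pt]\hline
0.5&1.41&1.71&1.85&1.93&2\\
1&1.62&2.62&3.62&4.62&$\infty$\\
2&1.78&4.56&10.12&21.25&$\infty$\\
\hline\hline
\end{tabular}
\end{center}

\sect{Appendix: Proofs}

We write $d$ for $d_n$. Constants may depend on $k$, $q$, $\sigma$ and the constants in the conditions.

\subs{A.1 A resolvent expansion.} Assume (C1)--(C4), and let $\hat\lambda\to\lambda$ in probability. We use two published facts.

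First, the rows of $\bU$ are independent and sub-Gaussian, and $p=O(n)$. So there is $C_0>(1+\sqrt\delta)^2$ such that the event $\mathcal E=\{\|G\|\le C_0\}$ has probability at least $1-2e^{-n}$ (Vershynin 2012, Theorem~5.39).

Second, $\Var(U^\tau AU)=o(n^2)$ for bounded $A$, and $\|\Cov(U)-I\|\to0$. So the spectral distribution of $G$ converges weakly in probability to $\mu$ (Bai and Zhou 2008, Theorem~1.1). The transform $m_0(z)=\int(x-z)^{-1}d\mu(x)$ satisfies
\begin{equation}
(1+zm_0)(1+m_0)=\delta m_0. \tag{A.1}
\end{equation}

Hence $H_{\hat\lambda}$ converges in probability to $H=(\int x^{i+j}(1+\lambda x)^{-1}d\mu)_{i,j=0}^{k-1}$. This matrix is positive definite because $\mu$ has infinite support. Let $f_*$ be defined as in (3.3) with $H$ in place of $H_\lambda$.

Let $\cC$ be the positively oriented rectangle with corners $-c_0\pm\mathrm i$ and $C_0+1\pm\mathrm i$, where $c_0=1/(2+2\lambda)$. With probability tending to one, $f_{\hat\lambda}$ is analytic on and inside $\cC$. It converges to $f_*$ uniformly there, in probability. For a function $g$ analytic on and inside $\cC$, put
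$$\Lambda_g(\phi)=-\frac1{2\pi\mathrm i}\oint_{\cC}g(z)\phi(z)\,dz.$$
We write $\phi=O_{\cC}(s_n)$ if $\oint_{\cC}|\phi|\,|dz|=O_p(s_n)$.

Let $\Sigma_U=\Cov(U)$ and $D=I-\Sigma_U^{-1}$, so that $\|D\|\le2d$ for large $n$. Define
$$Q=\bU^\tau\bU/n,\qquad R=(Q-zI)^{-1},\qquad T=QR=I+zR,$$
$$t=p^{-1}\tr T,\qquad m=n^{-1}\tr(G-zI)^{-1},\qquad u=\frac m{1+m}.$$
We have $m\to m_0$ uniformly on $\cC$, in probability, and $m_0\ne-1$ by (A.1). So $u$ is bounded on $\cC$ with probability tending to one. On $\mathcal E$, Cauchy's formula gives
\begin{equation}
g(G)=\Lambda_g\{(G-zI)^{-1}\},\qquad n^{-1}\bU^\tau g(G)\bU=Qg(Q)=\Lambda_g(T). \tag{A.2}
\end{equation}
The matrices $G$ and $Q$ have the same nonzero eigenvalues, so $\delta_nt=1+zm$. Multiplying by $1-u$ gives the exact identity
\begin{equation}
\delta_nt(1-u)=1-u+zu. \tag{A.3}
\end{equation}

{\bf Lemma A.1} {\it For each integer $k\ge2$ and non-random unit vectors $a,b$,
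$$a^\tau Tb=\sum_{i=0}^{k-2}(a^\tau D^ib)\,u(1-u)^i+O_{\cC}(d^{k-1}+n^{-1/2}).$$
The same expansion holds for $t$, with $p^{-1}\tr D^i$ in place of $a^\tau D^ib$.}

\medskip
{\it Proof.} We begin with a standard leave-one-out argument; see Knowles and Yin (2017) for much finer results with independent entries. Fix $z\in\cC$ with $|\mathrm{Im}\,z|\ge1/n$. All bounds below are uniform in such $z$. Let $R_i=(Q-U_iU_i^\tau/n-zI)^{-1}$ and
$$\beta_i=(1+U_i^\tau R_iU_i/n)^{-1}=-z\{(G-zI)^{-1}\}_{ii},\qquad \bar\beta=\frac1n\sum_i\beta_i=-zm=1-\delta_nt.$$
The Sherman--Morrison formula gives
\begin{equation}
R_i-R=\beta_iR_iU_iU_i^\tau R_i/n,\qquad RU_i=\beta_iR_iU_i. \tag{A.4}
\end{equation}
The quantities $\|R\|$, $\|R_i\|$ and $|\beta_i|$ are at most $C$ on $\mathcal E$, and at most $Cn$ always. They therefore have bounded moments of every order. So does $a^\tau R_iU_i$, because $U_i$ is sub-Gaussian and independent of $R_i$.

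By (A.4), $a^\tau(R-R_i)b$ is $O(1/n)$ in $L^2$. The Efron--Stein inequality gives $\Var(a^\tau Rb)=O(1/n)$. Averaging over coordinate vectors gives the same two bounds for normalized traces. In particular $\Var(\bar\beta)=O(1/n)$.

By (C3), applied conditionally on $R_i$, the difference $\beta_i^{-1}-1-\tr(R\Sigma_U)/n$ is $O(n^{-1/2})$ in $L^2$. Now $\beta_i-\beta_j=\beta_i\beta_j(\beta_j^{-1}-\beta_i^{-1})$. We use this identity on $\mathcal E$ and the bound $Cn$ off $\mathcal E$. It shows that $\beta_i-\beta_j$ is $O(n^{-1/2})$ in $L^2$, and hence so is $\beta_1-E\bar\beta$. Since $T=n^{-1}\sum_iRU_iU_i^\tau$,
$$E(a^\tau Tb)=E\{\beta_1(a^\tau R_1U_1)(U_1^\tau b)\}=E(\bar\beta)\,E(a^\tau R\Sigma_Ub)+O(n^{-1/2}).$$
Each of $a^\tau Tb$, $\bar\beta$ and $a^\tau R\Sigma_Ub$ has a bounded mean and variance $O(1/n)$. So the matrix
$$N=T\Sigma_U^{-1}-\bar\beta R=T(I-D)-m(I-T)$$
satisfies $E|a^\tau Nb|\le Cn^{-1/2}$, uniformly in unit vectors $a,b$.

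The rest of $\cC$ has length $4/n$, and $\|N\|\le C$ on $\mathcal E$. Thus $a^\tau ND^ib$ and $p^{-1}\tr(ND^i)$ are $O_{\cC}(n^{-1/2})$ for each $i$. The definition of $N$ can be written as $T=uI+(1-u)TD+(1-u)N$. Iterating it gives
$$T=\sum_{i=0}^{k-2}u(1-u)^iD^i+(1-u)^{k-1}TD^{k-1}+\sum_{i=0}^{k-2}(1-u)^{i+1}ND^i,$$
and both claims follow. \hfill$\square$

\subs{A.2 Proof of Lemma 3.1.} The case $k=1$ holds because $\|G\|$ and $\|f_{\hat\lambda}(G)\|$ are $O_p(1)$. Let $k\ge2$, and write $\Lambda$ for $\Lambda_g$ with $g=f_{\hat\lambda}$. By Cauchy's theorem, (A.2) and (3.2), with probability tending to one,
\begin{equation}
\Lambda(z^l)=0\quad(l\ge0),\qquad \Lambda(z^lt)=p^{-1}\tr\{G^{l+1}f_{\hat\lambda}(G)\}=0\quad(0\le l\le k-2). \tag{A.5}
\end{equation}
Put $s=Kd+n^{-1/(2k-2)}$, where the constant $K\ge1$ is chosen below. Then $s\le1$ for large $n$. Define $M_0=0$,
$$M_j=\max_{0\le l\le k-1-j}\frac{|\Lambda(z^lu^j)|}{s^{k-l-j}}\quad(1\le j\le k-1),\qquad M=\max_jM_j.$$
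We show that $M=O_p(1)$. For fixed $l,j\ge0$ we have $\Lambda(z^lu^j)=O_p(1)$. Using this when $l+j\ge k$, we get in all cases
\begin{equation}
|\Lambda(z^lu^j)|\le\{M+O_p(1)\}s^{k-l-j}. \tag{A.6}
\end{equation}
Let $w=t-u$. By Lemma A.1,
$$w=\sum_{i=1}^{k-2}(p^{-1}\tr D^i)\,u(1-u)^i+O_{\cC}(s^{k-1}).$$
The $i$th coefficient is at most $(2s/K)^i$ in absolute value, and it multiplies a polynomial of degree $i+1$ in $u$. So (A.6) gives, for $l,j\ge0$ with $l+j\le k-2$,
\begin{equation}
|\Lambda(z^lu^jw)|\le\{CM/K+O_p(1)\}s^{k-l-j-1}, \tag{A.7}
\end{equation}
where $C$ does not depend on $K$.

By (A.5), $\Lambda(z^lu)=-\Lambda(z^lw)$ for $l\le k-2$. Hence $M_1\le CM/K+O_p(1)$. Next, substituting $t=u+w$ in (A.3) yields
$$\delta_nu^2=(1+\delta_n-z)u-1+\delta_n(1-u)w.$$
Multiply this by $z^lu^{j-1}$, where $j\ge1$ and $l+j\le k-2$, and apply $\Lambda$. By (A.5) and (A.7),
$$\delta_nM_{j+1}\le(2+\delta_n)M_j+M_{j-1}+CM/K+O_p(1).$$
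Since $\delta_n\to\delta>0$, induction on $j$ gives $M\le C'M/K+O_p(1)$ with $C'$ free of $K$. Taking $K=2C'+1$ proves that $M=O_p(1)$.

Now (A.6) gives $\Lambda\{u(1-u)^i\}=O_p(s^{k-1-i})$ for $i\le k-2$. By Lemma A.1,
$$\Lambda(a^\tau Tb)=O_p(s^{k-1})=O_p(d^{k-1}+n^{-1/2}).$$
By (A.2) this is the assertion. \hfill$\square$

\subs{A.3 Proof of Lemma 3.2.} Take $\lambda=\rho^2/(\delta\sigma^2)$, so that $\omega(x)=\sigma^2(1+\lambda x)$. For admissible $g$ and $P$,
$$1=\Big(\int gP\,d\mu\Big)^2\le\int g^2\omega\,d\mu\int\frac{P^2}\omega\,d\mu.$$
The function $f_*$ is admissible. Also $f_*\omega$ is a polynomial of degree less than $k$, with value $\sigma^2e_1^\tau H^{-1}e_1>0$ at zero. So equality holds for $g=f_*$ and $P$ proportional to $f_*\omega$. Thus the two minima are reciprocal, and $f_*$ attains the first. Call its value $v_k^*$.

With $u_0=m_0/(1+m_0)$, equation (A.1) gives
$$m_0=\frac1{\delta-z-\delta u_0},\qquad u_0=\frac1{1+\delta-z-\delta u_0}.$$
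This is the Jacobi continued fraction of $\mu$. The orthogonal polynomials $\varphi_j$ with leading coefficient $(-1)^j$ therefore satisfy $\int\varphi_j^2d\mu=\delta^j$ and
$$x\varphi_0=\delta\varphi_0-\varphi_1,\qquad x\varphi_j=(1+\delta)\varphi_j-\varphi_{j+1}-\delta\varphi_{j-1}\quad(j\ge1).$$
By induction $\varphi_j(0)=\delta^j$. The polynomials are complete because $\mu$ has compact support. Write $g=\sum_jg_j\varphi_j$. The constraints say that $\int g\varphi_j\,d\mu=\varphi_j(0)$ for $j<k$, that is, $g_0=\dots=g_{k-1}=1$. The recurrence gives
$$\int g^2\omega\,d\mu=\sum_{j\ge0}\delta^j\{\sigma^2g_j^2+\rho^2(g_j-g_{j+1})^2\}.$$
Splitting off the term $j=0$, we obtain $v_{k+1}^*=\sigma^2+\delta v_k^*$ and
$$v_1^*=\sigma^2+\min_{g_1}\{\rho^2(1-g_1)^2+\delta g_1^2v_1^*\}=\sigma^2+\frac{\rho^2\delta v_1^*}{\rho^2+\delta v_1^*}.$$
The last equation is $\delta v^2+(\rho^2-\delta\sigma^2-\delta\rho^2)v-\sigma^2\rho^2=0$. It has exactly one positive root, which is continuous in $\rho$. Hence $v_k^*=v_k(\rho)$. Monotonicity in $\rho$ is clear from the first minimum. Finally $v_2>v_1$ by (3.4), and $v_{k+1}-v_k=\delta^{k-1}(v_2-v_1)$. \hfill$\square$

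\subs{A.4 Proof of Theorem 3.3.} By passing to subsequences we may assume $\|\gamma\|\to\rho$. Put $\lambda=\rho^2/(\delta\sigma^2)$, and define $\cC$ and $f_*$ with this value.

{\it Step 1: the tuning parameter.} Let $g$ be non-random, analytic on and inside $\cC$, and real on the real axis. Lemma A.1 does not involve $\hat\lambda$. Its case $k=2$, with (A.2), gives
$$\gamma^\tau Qg(Q)\gamma=\|\gamma\|^2p^{-1}\tr\{Gg(G)\}+o_p(1).$$
Given $\bU$, on $\mathcal E$, the terms $\varepsilon^\tau g(G)\bU\gamma/n$ and $[\varepsilon^\tau g(G)\varepsilon-\sigma^2\tr g(G)]/n$ have mean zero and variance $O(1/n)$. Therefore
\begin{equation}
n^{-1}\eta^\tau g(G)\eta\to\int g\,\omega\,d\mu\quad\mbox{in probability}. \tag{A.8}
\end{equation}
The limits for $g=1$ and $g=x-\delta$ are $\sigma^2+\rho^2$ and $\rho^2$. By (C1) and (C2), $\bV^\tau\bZ/n\to I_q$ and $\bV^\tau\eta/n\to0$ in probability. So $\tilde\theta-\theta=o_p(1)$ and $\|\tilde\eta-\eta\|=o_p(\sqrt n)$. It follows that $\hat\lambda\to\lambda$ in probability.

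{\it Step 2: the denominator.} Write $\hat F=f_{\hat\lambda}(G)$ and $F=f_*(G)$, so that $\|\hat F-F\|=o_p(1)$. By (C1) and (C3), $\bV=\bU B+\nu$, where $B=\Sigma_U^{-1}\Cov(U,V)$ has norm at most $2d$. Given $(\bU,\varepsilon)$, the rows of $\nu$ are independent. They have mean zero, covariance $I_q+O(d)$ and bounded fourth moments. Conditional means and variances give
$$n^{-1}\bW^\tau\bZ=n^{-1}\nu^\tau F\nu+n^{-1}\nu^\tau F\bU\Pi_0+o_p(1)=(n^{-1}\tr F)I_q+o_p(1)=I_q+o_p(1).$$

{\it Step 3: the numerator.} We have $\hat\theta-\theta=(\bW^\tau\bZ)^{-1}\bW^\tau\eta$ and
$$\bW^\tau\eta=B^\tau\bU^\tau\hat F\bU\gamma+B^\tau\bU^\tau\hat F\varepsilon+\nu^\tau(\hat F-F)\eta+\nu^\tau F\eta.$$
By Lemma 3.1 the first term is $O_p(nr_nd^k+\sqrt n\,r_nd)=o_p(\sqrt n)$. Conditional second moments on $\mathcal E$ show that, coordinatewise,
$$B^\tau\bU^\tau(G-zI)^{-1}\varepsilon=O_{\cC}(d\sqrt n),\qquad \nu^\tau(G-zI)^{-1}\eta=O_{\cC}(\sqrt n).$$
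By (A.2) and the uniform convergence of $f_{\hat\lambda}$ to $f_*$, the second and third terms are also $o_p(\sqrt n)$.

{\it Step 4: the limit.} Put $\psi=F\eta$. By (A.8) with $g=f_*^2$ and Subsection~A.3, $\|\psi\|^2/n\to v_k(\rho)$ in probability. We claim that $\|\psi\|_{\ell_4}=O_p(n^{1/4})$.

On $\mathcal E$ the rows of $F$ have bounded norm. So the coordinates of $F\varepsilon$ have bounded fourth moments given $\bU$. Next, $F\bU\gamma=\Lambda_{f_*}(\bU R\gamma)$, and by (A.4) the $i$th coordinate of $\bU R\gamma$ is $\beta_iU_i^\tau R_i\gamma$. This has a bounded fourth moment when $|\mathrm{Im}\,z|\ge1/n$, so $E\|\bU R\gamma\|_{\ell_4}\le Cn^{1/4}$ there. The rest of $\cC$ contributes $O_p(n^{-1/2})$. This proves the claim.

Thus $n^{-2}\sum_i\psi_i^4\to0$ in probability. Lyapunov's theorem, applied given $(\bU,\varepsilon)$, yields $\nu^\tau\psi/\sqrt n\toD N(0,v_k(\rho)I_q)$. With Steps 2 and 3 this gives the limit of $\sqrt n(\hat\theta-\theta)$. Finally $\|\hat F(\bY-\bZ\hat\theta)-\psi\|=o_p(\sqrt n)$, so $\hat v\to v_k(\rho)$ in probability. \hfill$\square$

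\subs{A.5 A Gaussian shift experiment inside the model.} Both lower bounds rest on the next lemma. Its prior cancels the determinant in the likelihood of the design, in the familiar manner of conjugate priors.

\medskip
{\bf Lemma A.2} {\it Let $\liminf p/n>0$. Fix $j\ge0$ and $\kappa\in(0,1]$, and put $\rho_n=(1-\kappa)r_n$. Let $P(x)=1+\sum_{l=1}^ja_l(x/\delta_n)^l$ with $|a_l|\le C$. There is $c>0$ with the following property. If $0<h\le cr_nd^j$, then there are priors on $(\tilde\Sigma,\gamma)$, indexed by $\|\theta\|\le h$, such that with Gaussian predictors and errors:

(i) the prior probability of $\cG_n$ tends to one, uniformly in $\theta$;

(ii) the prior of $\tilde\Sigma$ does not depend on $\theta$, and $\tilde\Sigma-I$ has rank at most $j(q+1)$;

(iii) under the mixture, given $(\bV,\bU)$, the vector $\bY$ is normal, with a mean linear in $\theta$ and a covariance free of $\theta$. Its information matrix for $\theta$ is at most
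$$\bV^\tau P(G)^2(\sigma^2I+\rho_n^2G/\delta_n)^{-1}\bV.$$}

{\it Proof.} For $j=0$ take $\tilde\Sigma=I$, and omit all terms indexed by $i$ below. Let $j\ge1$, and put
$$d'=\frac d{j(q+1)(2j+1)},\qquad t_i=\frac{id'}{\delta_n},\quad i=1,\dots,j.$$
Let $e_1,\dots,e_q$ be the coordinate vectors of $\mathbb R^q$, and let $e_0=0$. For vectors $\vartheta_{il}\in\mathbb R^p$, where $1\le i\le j$ and $0\le l\le q$, define
$$\Omega=I+\sum_{i,l}\binom{\sqrt{d'}\,e_l}{\vartheta_{il}}\binom{\sqrt{d'}\,e_l}{\vartheta_{il}}^{\tau},\qquad \tilde\Sigma=\Omega^{-1}.$$
Start from independent $\vartheta_{il}\sim N(0,(t_i/n)I_p)$. The prior is this law reweighted in proportion to $(\det\Omega)^{-n/2}$. Property (ii) is immediate.

Let $\mathcal B$ be the event that $\|\vartheta_{il}\|^2\le2jd'$ for all $i,l$. Before reweighting, $\|\vartheta_{il}\|^2$ is distributed as $id'\chi_p^2/p$. So $\mathcal B$ fails with probability at most $Ce^{-p/8}$. On $\mathcal B$ we have $\tr(\Omega-I)\le d$, whence $\|\tilde\Sigma-I\|\le d$ and $\det\Omega\le e^d$. Since $\det\Omega\ge1$ always, the prior probability that $\mathcal B$ fails is at most $Ce^{nd/2-p/8}\to0$.

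The likelihood of the design, as a function of the $\vartheta_{il}$, is proportional to
$$(\det\Omega)^{n/2}\exp\Big\{-\frac12\sum_{i,l}\|\sqrt{d'}\,\bV e_l+\bU\vartheta_{il}\|^2\Big\}.$$
The determinants cancel. Given the design, the $\vartheta_{il}$ are therefore independent and normal, with precision matrices $(n/t_i)I+\bU^\tau\bU$. Completing the square gives
\begin{equation}
\bU\vartheta_{il}\mid(\bV,\bU)\sim N(-\sqrt{d'}\,B_i\bV e_l,\ B_i),\qquad B_i=t_iG(I+t_iG)^{-1}. \tag{A.9}
\end{equation}
Since $P(0)=1$, partial fractions give
$$\phi(x):=\frac{P(x)}{\prod_{i=1}^j(1+t_ix)}=1-\sum_{i=1}^jw_i\frac{t_ix}{1+t_ix},\qquad w_i=\frac{P(-1/t_i)}{\prod_{i'\ne i}(1-i'/i)}.$$
Here $|w_i|\le Cd^{-j}$, because $\delta_nt_i=id'$.

Let $\theta_1,\dots,\theta_q$ be the coordinates of $\theta$, and put $\theta_0=(h^2-\|\theta\|^2)^{1/2}$. With an independent $\zeta\sim N(0,\rho_n^2I_p/p)$, set
$$\gamma=-\Pi_0\theta+\zeta+\frac1{\sqrt{d'}}\sum_{i=1}^j\sum_{l=0}^qw_i\theta_l\vartheta_{il}.$$
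On $\mathcal B$ we have $\|\gamma\|\le\|\zeta\|+Chd^{-j}$. Also $\|\zeta\|\le(1-\kappa/2)r_n$ with probability tending to one. This proves (i) for small $c$.

Finally $\bY=\bV\theta+\bU(\gamma+\Pi_0\theta)+\varepsilon$. By (A.9), its law given the design is normal with mean $\phi(G)\bV\theta$ and covariance
$$\sigma^2I+\frac{\rho_n^2}{\delta_n}G+\frac{h^2}{d'}\sum_iw_i^2B_i.$$
Here we used $\sum_{l=0}^q\theta_l^2=h^2$, which is the purpose of the index $l=0$. All these matrices are functions of $G$, the last sum is nonnegative definite, and $|\phi|\le|P|$ on $[0,\infty)$. This proves (iii). \hfill$\square$

\subs{A.6 Proof of Theorem 3.4.} We may assume $\ell\le1$. Fix $\kappa\in(0,1)$ and $A,M>0$. Put $v'=v_k((1-\kappa)r)$, and let $P$ be the minimizing polynomial of Lemma 3.2 for $\rho=(1-\kappa)r$. Since $\sqrt n\,r_nd^{k-1}\to\infty$, Lemma A.2 applies for large $n$ with $j=k-1$ and $h=M/\sqrt n$.

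Under the mixture, $(\bV,\bU)$ is a standard Gaussian matrix multiplied by $\tilde\Sigma^{1/2}$. It therefore differs from that matrix by $o_p(\sqrt n)$ in operator norm. For a standard Gaussian design, $\bV$ is independent of $G$. Hence
$$n^{-1}\bV^\tau P(G)^2(\sigma^2I+\rho_n^2G/\delta_n)^{-1}\bV\to\Big(\int\frac{P^2}\omega\,d\mu\Big)I_q=\frac{I_q}{v'}$$
in probability. So the conditional information for $\sqrt n\,\theta$ is at most $(1/v'+\kappa)I_q$ with probability tending to one.

Extend the normal model in (iii) linearly to all $\theta\in\mathbb R^q$, and give $\sqrt n\,\theta$ the prior $N(0,AI_q)$. The law of the design does not depend on $\theta$. So the posterior of $\sqrt n\,\theta$ is normal, and with probability tending to one its covariance is at least $v''I_q$, where $1/v''=1/v'+\kappa+1/A$.

Anderson's (1955) lemma states that shifting a centred normal vector cannot decrease its expected bowl-shaped loss. Enlarging its covariance cannot do so either. Thus every estimator has Bayes risk at least $E\ell(\sqrt{v''}\xi)-o(1)$. By (i), this Bayes risk is at most
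$$\sup_{\cG_n}E\,\ell\{\sqrt n(\bar\theta-\theta)\}+P(A\chi_q^2>M^2)+o(1).$$
Let $n\to\infty$, then $M\to\infty$, then $A\to\infty$ and $\kappa\to0$. The lower bound follows from the continuity of $v_k$.

For the upper bound, take any sequence of distributions in $\cG_n$, and a subsequence on which $\|\gamma\|\to\rho\le r$. A bowl-shaped function is continuous almost everywhere. So by Theorem 3.3 the risk of $\hat\theta$ tends to $E\ell\{v_k(\rho)^{1/2}\xi\}$, which is at most $E\ell\{v_k(r)^{1/2}\xi\}$. \hfill$\square$

\subs{A.7 Proof of Theorem 4.1.} Run (4.1) with $y_i=\tilde X_i^\tau b+\varepsilon_i$, where $\|b\|\le C$. The bounds below also hold when the errors are omitted. Put $\Delta_j=b_j-b$. Then $\Delta_j=(I-\tilde\Sigma)\Delta_{j-1}+\xi_j$, where
$$\xi_j=\frac1{n_0}\sum_{i\in J_j}\{\tilde X_i(\varepsilon_i-\tilde X_i^\tau\Delta_{j-1})+\tilde\Sigma\Delta_{j-1}\}.$$
Given the earlier blocks, the summands are independent and centred. By (C2), for every non-random $a$,
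$$E(a^\tau\xi_j)^2\le C\|a\|^2(1+E\|\Delta_{j-1}\|^2)/n.$$
Summing over coordinates and using induction gives $E\|\Delta_j\|^2\le C\bar\delta_n^{\,j}$. Also
\begin{equation}
\Delta_k=-(I-\tilde\Sigma)^kb+\sum_{j=1}^k(I-\tilde\Sigma)^{k-j}\xi_j. \tag{A.10}
\end{equation}
The first term has norm at most $d^k\|b\|$. Each coordinate of the $j$th summand has second moment at most $Cd^{2(k-j)}\bar\delta_n^{\,j-1}/n$.

The $l$th column of $\bZ$ corresponds to $b=(e_l^\tau,(\Pi_0e_l)^\tau)^\tau$ with no error. So $L(\bZ)=I_q+o_p(1)$. The response $\eta$ corresponds to $b=(0,\gamma^\tau)^\tau$. Since $\check\theta-\theta=L(\bZ)^{-1}L(\eta)$, the first assertion follows.

Under the additional conditions, $\bar\delta_n^{\,k-1}$ is bounded. Then $\|\Delta_{k-1}\|=O_p(1)$ for each of these responses. By (A.10), $\check\theta-\theta$ equals the first $q$ coordinates of $\xi_k$ for the response $\eta$, up to $o_p(n^{-1/2})$.

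Let $\Gamma_n$ be the covariance of $V(\varepsilon-\tilde X^\tau\Delta_{k-1})$ for a row of the last block, given the earlier blocks. By (C2), $\Gamma_n\ge\sigma^2(1-d)I_q$, and the conditional third absolute moment of this vector is $O_p(1)$. Lyapunov's theorem gives $\sqrt{n_0}\,\Gamma_n^{-1/2}(\check\theta-\theta)\toD N(0,I_q)$.

The same moment bound shows that the sample covariance of these vectors is $\Gamma_n+o_p(1)$. Replacing $\eta$ by $\bY-\bZ\check\theta$ changes each vector by a linear function of $\check\theta-\theta=o_p(1)$. The coefficients of these functions have average squared norm $O_p(1)$. Hence $\hat\Gamma=\Gamma_n+o_p(1)$. \hfill$\square$

\subs{A.8 Proof of Theorem 4.2.} (a) Suppose that the laws of the data under $\theta=he_1$ and $\theta=-he_1$ are within $1/4$ in total variation. Then any estimator errs by at least $h$ with probability at least $3/8$ under one of them.

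Take first $\gamma=0$, $\tilde\Sigma=I$ and $h=cn^{-1/2}$. The Kullback--Leibler divergence is at most $Cc^2$. For small $c$, Pinsker's inequality gives the term $n^{-1/2}$.

For the other term, apply Lemma A.2 with
$$\kappa=1,\qquad P(x)=(1-x/\delta_n)^j,\qquad h=c\min(r_nd^j,\ n^{-1/2}\delta_n^{j/2}).$$
Under the mixture, $G/\delta_n=\mathbf N\Sigma_U\mathbf N^\tau/p$, where $\mathbf N$ is an $n\times p$ standard Gaussian matrix independent of $\Sigma_U$. Its singular values lie within $2\sqrt n$ of $\sqrt p$ with probability at least $1-2e^{-n/2}$ (Vershynin 2012, Corollary~5.35). On that event $\|\mathbf N\mathbf N^\tau/p-I\|\le8\delta_n^{-1/2}$.

The matrix $\Sigma_U-I$ has bounded rank and norm at most one. So $\|\mathbf N(\Sigma_U-I)\mathbf N^\tau\|/p\le C/\delta_n$ with probability tending to one. Likewise $\|\bV\|^2\le Cn$. Thus the conditional information in (iii) is at most $Cn\delta_n^{-j}I_q$ with probability tending to one. On this event the conditional divergence between $\theta=\pm he_1$ is at most $Cc^2$. The design has the same law under both mixtures. For small $c$ and large $n$ they are therefore within $1/4$ in total variation, and (i) completes the proof.

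(b) Put $\alpha_j=r_nd^j$ and $s_j=n^{-1/2}\delta_n^{j/2}$. For large $n$ the first sequence decreases in $j$, and the second does not decrease. Let $k$ be the smallest positive integer with $\alpha_k\le s_k$. It is bounded in $n$ because $d=O(n^{-\varsigma})$. By splitting into finitely many subsequences we may take it constant.

By monotonicity, the minimum in the statement equals $\max(\alpha_k,s_{k-1})$. Now $\alpha_k=\min(\alpha_k,s_k)$. Also $s_{k-1}$ equals $n^{-1/2}$ if $k=1$, and $\min(\alpha_{k-1},s_{k-1})$ otherwise. So (a) gives the lower bound. In both cases $s_{k-1}\to0$, so Theorem 4.1 applies and gives the upper bound. \hfill$\square$

\subs{A.9 Proof of Corollary 4.3.} Sufficiency in both parts follows from Theorem 4.1. For necessity in (a), suppose that $\sqrt n\,r_nd$ is unbounded. Then so is $\sqrt n\min(r_nd,n^{-1/2}\delta_n^{1/2})$, and Theorem 4.2(a) with $j=1$ applies.

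For necessity in (b), suppose that $\sqrt n\,r_nd^k$ is unbounded for every $k\ge1$. Fix $k$ and $M$, and take a subsequence on which this quantity diverges and $r_n$ converges. Apply Theorem 3.4 along it, with order $k+1$ and loss $1\{\|x\|>M\}$. Since $\delta\ge1$, we have $v_{k+1}\ge k\sigma^2$. So every estimator satisfies
$$\limsup_{n\to\infty}\ \sup_{\cG_n}P(\sqrt n\,\|\bar\theta-\theta\|>M)\ge P(k\sigma^2\chi_q^2>M^2).$$
Letting $k\to\infty$ shows that the left-hand side equals one for every $M$. \hfill$\square$

\sect{References}

\begin{description}

\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.}, {\bf 6}, 170--176.

\item Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. {\it Statistica Sinica}, {\bf 18}, 425--442.

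\item Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. {\it Ann. Statist.}, {\bf 51}, 391--436.

\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. {\it Ann. Statist.}, {\bf 50}, 615--639.

\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\it Ann. Statist.}, {\bf 45}, 615--646.

\item Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. {\it Ann. Statist.}, {\bf 38}, 2118--2144.

\item Celentano, M. and Montanari, A. (2021). CAD: debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172.

\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

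\item Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. {\it Biometrika}, {\bf 101}, 269--284.

\item Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. {\it Bernoulli}, {\bf 22}, 1--37.

\item Janson, L., Barber, R. F. and Cand\`es, E. (2017). EigenPrism: inference for high dimensional signal-to-noise ratios. {\it J. R. Statist. Soc.} B, {\bf 79}, 1037--1065.

\item Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. {\it Probab. Theory Related Fields}, {\bf 169}, 257--352.

\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

\item Lin, L., Zhu, L. and Gai, Y. (2011). Estimation and inference for high-dimensional non-sparse models. arXiv preprint, December 2011.

\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

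\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections}, {\bf 2}, 335--421.

\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\it Ann. Statist.}, {\bf 42}, 1166--1202.

\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In {\it Compressed Sensing: Theory and Applications}, 210--268. Cambridge University Press.

\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Statist. Soc.} B, {\bf 76}, 217--242.

\item Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. {\it Electron. J. Statist.}, {\bf 12}, 3312--3364.

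\end{description}

\end{document}
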